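# Approximation Schemes for the Fairness-Quality Trade-off in Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Hakim, Stoica, Papadimitriou and Yannakakis approximate the Pareto front between clustering cost and any pattern-based fairness objective in time $O(kn^{l(k-1)})$, for $n$ points, $k$ clusters and $l$ groups. They lose nothing in fairness and a factor $2+\alpha$ in cost, where $\alpha$ is the ratio of a vanilla clustering algorithm. We lower this factor to $1+\varepsilon$ without raising the exponent of $n$, in every metric space with $O(n)$ candidate centers. When unfairness is a sum or maximum of an arbitrary per-cluster function, we also remove $k$ from the exponent: for given centers and the $\ell_p$ cost, time $(2/\varepsilon)^{O(pkl)}n^{2l}\log n$ suffices. Finally, we prove that the exact problem is W[1]-hard in $k$ already for two groups, which answers a question of Hakim et al.

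## 1 Introduction

When the points to be clustered stand for people, the cheapest clustering may represent protected groups very unevenly. How much quality to give up for better representation is a policy decision, and it is easier to make with the whole trade-off curve in view.

Hakim et al. [13] initiated the computation of this curve. They allow any $\ell_p$ cost and any *pattern-based* fairness objective, meaning one that depends only on how many members of each group lie in each cluster. Their main theorem [13, Theorems 3.4 and 3.5] gives a $(2+\alpha,1)$-approximation of the Pareto front in time $O(kn^{l(k-1)})$. The two ratios refer to cost and to fairness.

This leaves room in two directions. A factor of at least 3 in cost can exceed the entire price of fairness. The exponent also grows with $k$, and Hakim et al. ask whether a running time such as $O(2^kn^3)$ is possible or is excluded by W-hardness. We address both.

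### 1.1 Our contributions

Our main result (Theorem 3.6) is a $(1+\varepsilon,1)$-approximation for every pattern-based objective, every metric and every finite $p$. For fixed $k,l\ge2$ and $O(n)$ candidate centers, it runs in time $O(n^{l(k-1)})$, with an extra polylogarithmic factor only when $k=l=2$. This exponent is optimal for objectives given as a black box. For $k$-center ($p=\infty$) we compute the exact front in time $\tilde O(n^{l(k-1)}+n^{k+1})$ (Theorem 3.10).

The table compares guarantees for the clustering problem in a general metric with $O(n)$ candidate centers, for fixed $k,l,p,\varepsilon$. An objective is *separable* if it is a sum or maximum of a per-cluster function.

| Method | Objectives | Cost ratio | Time |
|---|---|---|---|
| [13] | pattern-based | $2+\alpha$ | $O(n^{l(k-1)})$ |
| [13] on the center lists of [12] | pattern-based | $3+\varepsilon$ ($2+\varepsilon$ if all points are candidates) | $\tilde O(n^{l(k-1)})$ |
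| [13] on all center tuples | pattern-based | $1$ | $O(n^{l(k-1)+k})$ |
| **Theorem 3.6** | pattern-based | $1+\varepsilon$ | $O(n^{l(k-1)})+\tilde O(n^k)$ |
| **Theorem 3.6** | separable | $1+\varepsilon$ | $\tilde O(n^{2l}+n^k)$ |
| **Corollary 3.8** | separable | $3+\varepsilon$ | $O(n^{2l}\log n)$ |

For separable objectives and given centers, we obtain a deterministic $(1+\varepsilon,1)$-approximation in time singly exponential in $k$ (Theorem 3.4). The per-cluster function need not be convex, continuous or mergeable. With two groups and fixed $p,\varepsilon$, the time is $2^{O(k)}n^4\log n$. The method covers all seven objectives treated by the algorithms of [13] (Appendix B).

The error $\varepsilon$ cannot be removed at this speed unless FPT = W[1]. For the two summed violation objectives of [13], minimizing cost under a fairness bound is W[1]-hard in $k$, even for Euclidean $k$-means with two groups (Theorem 3.9).

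### 1.2 Related work

Group fairness in clustering goes back to Chierichetti et al. [8]. Esmaeili et al. [11] optimize proportional violations under a cost bound, with an additive error in fairness. Approximate Pareto sets were studied by Papadimitriou and Yannakakis [15].

Several algorithms list center tuples so that some tuple suits any given partition, in Euclidean space [10, 4] or in general metrics [12]. Running the algorithm of [13] on such a list already gives ratio $1+\varepsilon$ in time $\tilde O(n^{l(k-1)})$ for Euclidean $k$-median and $k$-means. In that setting our contribution is the smaller exponent. In general metrics the lists give constant ratios. We use a short list of *patterns* instead.

Bandyapadhyay, Fomin and Simonov [1] solve the assignment problem under proportional constraints exactly in time $(kl)^{O(kl)}n^{O(1)}$, by mixed-integer programming. Sweeping their constraints gives exact fixed-parameter algorithms for Balance, Group Egalitarian and, for fixed $l$, Group Utilitarian. Integer programming has since been solved in singly exponential time [17], so we claim no better dependence on $k$ for these three objectives. A bound on a sum of ratios, or on an arbitrary per-cluster function, is not a linear constraint, and these cases are the new content of Theorem 3.4.

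The closest work in technique is that of Dai, Makarychev and Vakilian [9]. They run a dynamic program over count vectors on a random tree and obtain an $O(\log k)$-approximation for fair $k$-median in time $n^{O(l)}$. Vakilian [16] achieves this ratio in polynomial time for pairwise fairness. Our dynamic program is of the same kind, but the distortion of our tree enters the running time and does not affect the ratio.

We also use bottom-up transportation on trees (see [6, 9]), the routing argument of Bera et al. [3], and the ring sampling of Chen [7], which [1] applied to fair clustering.

## 2 Preliminaries

Let $\mathcal X$ be a set of $n$ points, possibly at repeated locations, in a metric space with distance $d$. Each point has an attribute in $[l]$, and $n_a$ points have attribute $a$. Throughout, $k,l\ge2$ and $0<\varepsilon\le1$.

**Clustering and assignment problems.** A clustering consists of centers $S=(s_1,\dots,s_k)$ and a map $\phi:\mathcal X\to[k]$. As in [13, Theorem 3.5], clusters may be empty and centers may coincide. The cost is
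$$c(S,\phi)=\Big(\sum_x d(x,s_{\phi(x)})^p\Big)^{1/p},$$
where $1\le p<\infty$ except in Section 3.4.

In the *assignment problem*, $S$ is given. In the *clustering problem*, the centers are chosen from a candidate set $\mathcal F$, whose size is $m$ when finite. For the clustering problem we start, as [13] does, from a *vanilla clustering* $(S^0,\phi^0)$ whose cost $c_0$ is at most $\alpha$ times the cost of every clustering.

**Patterns.** The *pattern* of $\phi$ is the $k\times l$ matrix $P$ in which $P[i,a]$ counts the points of attribute $a$ in cluster $i$. Its rows are $P_i$, and $P(A,a)=\sum_{i\in A}P[i,a]$ for $A\subseteq[k]$.

Let $c_S(P)$ be the least cost of an assignment to $S$ with pattern $P$. Such an assignment is found by solving $l$ transportation problems with $k$ sinks, in total time $k^{O(1)}n\log n$ [5]. By integrality of these problems, fractional assignments are no cheaper.

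**Pareto front.** A pattern-based objective is a function $f(P)$, to be minimized. The Pareto front consists of the achievable pairs $(c,f)$ that no other achievable pair dominates.

**Definition 2.1.** A family of clusterings is a *$(w,1)$-approximation* of the Pareto front if, for every clustering $\mathcal C$, it contains a clustering $\mathcal C'$ with $c(\mathcal C')\le w\,c(\mathcal C)$ and $f(\mathcal C')\le f(\mathcal C)$.

**Fairness objectives.** Our faster algorithms apply to the following class.

**Definition 2.2 (Separable objectives).** An objective is *separable* if $f(P)=\sum_i g(P_i)$ or $f(P)=\max_i g(P_i)$ for some $g:\mathbb Z_{\ge0}^l\to\mathbb R\cup\{+\infty\}$. In the second case it is *max-separable*.

For example, give each attribute a target interval of proportions. Let $\Delta_a(v)$ be the distance from $v_a/\|v\|_1$ to the interval of $a$, with $\Delta_a(0)=0$. Then Group Utilitarian-Sum is $\sum_i\sum_a\Delta_a(P_i)$, which is separable. Group Egalitarian-Sum is $\max_a\sum_i\Delta_a(P_i)$, which Appendix B treats together with the other objectives of [13].

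Real arithmetic and evaluations of $d$, $f$ and $g$ take unit time. The notation $\tilde O$ hides a power of $\log(nm)$ whose exponent may depend on $k$ and $l$.

## 3 Algorithms for Approximating the Pareto Front

We cover the patterns by a few regions on which the cost is almost constant, and keep the fairest pattern of each region. Appendix A contains the complete proofs.

### 3.1 A Dynamic Programming Scheme for the Assignment Problem

Let $T$ be a rooted binary tree with leaf set $[k]$. We identify each node with the set of leaves below it. For a non-root node $A$, let $D_A$ be the diameter of the centers indexed by the *parent* of $A$. Let $\mathcal N$ be the set of non-root nodes with $D_A>0$. A node *separates* $i$ and $i'$ if it contains exactly one of them.

**Lemma 3.1.** *Given $S$, one can compute in time $k^{O(1)}$ a tree $T=T_S$ and numbers $0<r_A\le D_A$, for $A\in\mathcal N$, such that*

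*(a) for all $i,i'$, the sum of $r_A$ over the nodes $A\in\mathcal N$ separating $i$ and $i'$ is at most $d(s_i,s_{i'})$;*

*(b) $\prod_{A\in\mathcal N}D_A/r_A\le2^{48k}$.*

Thus the weights $r_A$ underestimate distances, the weights $D_A$ overestimate them, and the product of their ratios is only singly exponential. For $w\in\{r,D\}$, put
$$\|P-Q\|_w=\Big(\sum_{A\in\mathcal N}\sum_{a\in[l]} w_A^p\,|P(A,a)-Q(A,a)|\Big)^{1/p}.$$

**Lemma 3.2.** *(a) If $\phi$ and $\psi$ have patterns $P$ and $Q$, then $\|P-Q\|_r^p\le\sum_x d(s_{\phi(x)},s_{\psi(x)})^p$.*

*(b) For all patterns $P,P'$, we have $c_S(P')\le c_S(P)+\|P-P'\|_D$.*

A *$T$-box* is a set of patterns defined by confining $P(A,a)$ to an interval, for nodes $A$ of $T$ and attributes $a$.

**Lemma 3.3.** *A separable objective can be minimized exactly over a $T$-box in time $k2^{O(l)}n^{2l}$. For a max-separable objective, time $k2^{O(l)}n^l\log^2n$ suffices.*

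**Algorithm 1 (assignment front).**

1. Build $T_S$. Let $Q$ be the pattern of a nearest-center assignment. Set $N=l|\mathcal N|$ and $\eta=\varepsilon^p/2^{p+2}$.
2. Define
$$\mathcal U=\{0\}\cup\{2^jr_A^p: A\in\mathcal N,\ 0\le j\le\lceil\log_2(2kn)\rceil\},$$
$$Z=\Big\{z\in\mathbb Z^{\mathcal N\times[l]}:\sum_{A,a}(r_A/D_A)^p|z_{A,a}|\le N/\eta\Big\}.$$
3. For each $U\in\mathcal U$ and $z\in Z$, put $\delta_A=\eta U/(ND_A^p)$ and form the box
$$|P(A,a)-Q(A,a)-z_{A,a}\delta_A|\le\delta_A\qquad(A\in\mathcal N,\ a\in[l]).$$
If $\mathcal N$ is empty, there is a single box, which contains all patterns.
4. In each nonempty box, find a pattern minimizing $f$ and output a cheapest assignment with that pattern.

**Theorem 3.4.** *For every separable objective, Algorithm 1 finds a $(1+\varepsilon,1)$-approximation of the Pareto front of the assignment problem in time $(2/\varepsilon)^{O(pkl)}n^{2l}\log n$. For a max-separable objective the time is $(2/\varepsilon)^{O(pkl)}n^l\log^3n$.*

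**Proof sketch.** A cheap pattern lies in a small $r$-ball around $Q$. The boxes cover this ball and have small $D$-diameter, so their members have almost the same cost. Their number depends on the product of the ratios $D_A/r_A$, which Lemma 3.1(b) bounds.

### 3.2 An Approximation Scheme for the Clustering Problem

Running an assignment algorithm on every tuple of centers would multiply the time by $m^k$. We avoid this by choosing the patterns before the centers. In the next two statements, $k,l,p,\varepsilon$ and $\alpha$ are fixed.

**Lemma 3.5.** *For every pattern-based $f$, one can compute in time $O(n^{l(k-1)})$ a set $\mathcal P$ of $O(\log^{2kl}n)$ patterns with the following property. For every $S\in\mathcal F^k$ and every pattern $P$, some $P'\in\mathcal P$ satisfies*
$$f(P')\le f(P)\qquad\text{and}\qquad c_S(P')\le(1+\varepsilon)\,c_S(P).$$
*For separable $f$, time $\tilde O(n^{2l})$ suffices.*

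**Theorem 3.6 (Main theorem).** *In any metric space with $m$ candidate centers, and for every pattern-based objective, a $(1+\varepsilon,1)$-approximation of the Pareto front of the clustering problem can be computed with probability at least $1-1/n$ in time*
$$O(n^{l(k-1)})+\tilde O(m^k).$$
*For separable objectives, time $\tilde O(n^{2l}+m^k)$ suffices. Both bounds hold deterministically with $nm^k$ in place of $m^k$.*

**Proof sketch.** Whatever the centers are, a cheap pattern is close to one obtained by merging vanilla clusters. It therefore suffices to know each count $P(A,a)$ up to a small fraction of its distance from the subset sums of the vanilla counts. This gives Lemma 3.5. We then search all center tuples for the few patterns in $\mathcal P$, estimating costs on a sample of polylogarithmic size.

**Remark 3.7.** If centers may lie anywhere in the space, apply the theorem with $\mathcal F=\mathcal X$. Moving each center to its nearest data point at most doubles the cost, so the ratio is $2+\varepsilon$.

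For separable objectives we can remove $k$ from the exponent entirely.

**Corollary 3.8.** *Let $f$ be separable. The Pareto front of the clustering problem has*

*(a) a deterministic $(3+\varepsilon,1)$-approximation in time $(2\alpha/\varepsilon)^{O(pkl)}(n^{2l}\log n+nm)$, in any metric;*

*(b) a randomized $(1+\varepsilon,1)$-approximation in time $2^{l(k/\varepsilon)^{O(1)}}\nu\, n^{2l}\log^2n$, for Euclidean $k$-median and $k$-means with $\mathcal F=\mathbb R^\nu$.*

### 3.3 Intractability

The exponent $l(k-1)$ is necessary for black-box objectives, whatever the cost ratio. Take groups of equal size, and let $f$ be 0 on one uniformly random pattern and 1 elsewhere. The output must contain that pattern, so an algorithm that succeeds with constant probability must evaluate or print $\Omega(n^{l(k-1)})$ patterns.

For explicit objectives, we show that the error in Theorem 3.4 is needed.

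**Theorem 3.9.** *Consider Euclidean $k$-means with given centers and two groups of equal size, each with target proportion exactly $1/2$. Let $f$ be Group Utilitarian-Sum or Group Egalitarian-Sum. Given $f^*$ and $U$, it is W[1]-hard, with parameter $k$, to decide whether some assignment has $f\le f^*$ and $c^2\le U$.*

*Moreover, unless FPT = W[1], no algorithm finds a $(1+\varepsilon,1)$-approximation of the front in time $h(k)(L/\varepsilon)^{O(1)}$, where $L$ is the input length and $h$ is computable.*

**Proof sketch.** Points that can choose between two clusters realize any convex price for the number sent one way. The proportional violation of an unbalanced cluster is locally an indefinite quadratic function of its two counts. Suitable prices turn a weighted sum of cost and unfairness into a sum of squares and penalties. This sum vanishes precisely on the solutions of a constraint satisfaction problem.

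### 3.4 An Exact Algorithm for $k$-Center

**Theorem 3.10.** *Fix $k,l$, and let $p=\infty$. For every pattern-based objective, the exact Pareto front of the clustering problem, with centers and a pattern attaining each of its points, can be computed deterministically in time $\tilde O(n^{l(k-1)}+nm^k)$.*

**Proof sketch.** By Hall's theorem, finding the fairest pattern available for given centers and radius is an orthogonal range query.

## 4 Discussion

The factor $2+\alpha$ comes from committing to one set of centers. Committing to a short list of patterns instead costs only $1+\varepsilon$.

Our results are asymptotic. The constants are large, and we report no experiments. Theorem 3.4 does not cover $k$-center, where moving a single point can change the cost greatly. We also leave open whether the summed objectives admit a $(1+\varepsilon,1)$-approximation whose exponent of $n$ is independent of both $k$ and $l$.

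## A Complete Proofs

### Proof of Lemma 3.1

Give the pair $i,i'\in[k]$ the length $d(s_i,s_{i'})$, and fix a minimum spanning tree. For $j\in\mathbb Z$, let $\mathcal Q_j$ be the partition of $[k]$ into the components formed by the pairs of length less than $2^j$. Each $B\in\mathcal Q_j$ is connected by the spanning tree edges inside it, and these edges are shorter than $2^j$. Their total length $W_B$ bounds the diameter of $B$.

*Construction.* For sufficiently small $j$, the parts of $\mathcal Q_j$ are the classes of coinciding centers. Join each class by an arbitrary binary tree.

Now let $B\in\mathcal Q_{j+1}$ consist of $q\ge2$ parts of $\mathcal Q_j$. There are at most $k-1$ such pairs $(j,B)$. Choose a representative in each part, and order the parts along a depth-first traversal of the spanning tree of $B$. The distances between consecutive representatives sum to at most $2W_B$.

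In rounds $t=1,2,\dots$, merge the first set with the second, the third with the fourth, and so on, until only $B$ remains. Each merge creates a node of $T$. Give each of its two children $A$ the weight $r_A=2^{j-t-2}$. These children are exactly the members of $\mathcal N$, and they satisfy $D_A\ge2^j\ge r_A$.

*Part (a).* No member of $\mathcal N$ separates coinciding centers. Otherwise let $2^J\le d(s_i,s_{i'})<2^{J+1}$. A set merged at level $j$ is a union of parts of $\mathcal Q_j$, so it can separate $i$ and $i'$ only if $j\le J$. The sets merged at a given level and round are disjoint, so at most two of them separate the pair. The sum is therefore at most
$$2\sum_{j\le J}\sum_{t\ge1}2^{j-t-2}=2^J.$$

*Part (b).* Fix $(j,B)$. In each round, the number of sets minus one drops by at least half. Hence round $t$ makes at most $(q-1)2^{1-t}$ merges.

The sets created in one round are disjoint runs of consecutive parts. The diameter of a run is at most the length of the path through its representatives plus the weights $W$ of its parts. So the diameters created in one round sum to at most $3W_B$.

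For a set of diameter $D$ created in round $t$, the inequality $\log_2y\le y$ gives
$$\log_2\frac{D}{2^{j-t-2}}\le2t+2+\frac{D}{2^{j+t}}.$$
Each merge has two children, and $\sum_{t\ge1}(2t+2)2^{1-t}=12$. Thus $(j,B)$ contributes at most $24(q-1)+6W_B/2^j$ to $\sum_A\log_2(D_A/r_A)$.

The numbers $q-1$ sum to at most $k-1$. A spanning tree edge of length $w>0$ counts in at most one $W_B$ for each $j$, and only when $w<2^{j+1}$. It therefore contributes less than 4 to $\sum_{j,B}W_B/2^j$. The total is at most $24k+24k$. ∎

### Proof of Lemma 3.2

(a) The quantity $|P(A,a)-Q(A,a)|$ is at most the number of points $x$ of attribute $a$ for which $A$ separates $\phi(x)$ and $\psi(x)$. Exchange the order of summation. A point $x$ then contributes
$$\sum_A r_A^p\le\Big(\sum_A r_A\Big)^p\le d(s_{\phi(x)},s_{\psi(x)})^p,$$
where the sums run over the separating nodes.

(b) Start from a cheapest assignment with pattern $P$, and fix $a$. At leaf $i$, place $|P[i,a]-P'[i,a]|$ tokens, marked as surplus or deficit according to the sign. Moving up the tree, match as many opposite tokens as possible at each node.

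Exactly $|P(A,a)-P'(A,a)|$ tokens leave node $A$ unmatched, and none remain at the root. So at most this many pairs are matched at the parent of $A$, and each joins centers at distance at most $D_A$.

For each pair, move a distinct point of attribute $a$ from the surplus cluster to the deficit cluster. After doing this for all $a$, the pattern is $P'$. Each point has moved at most once, and the increases in distance have $\ell_p$ norm at most $\|P-P'\|_D$. Minkowski's inequality finishes the proof. ∎

### Proof of Lemma 3.3

Let $\oplus$ be the sum or the maximum, as appropriate. For a node $A$ and $v\in\prod_a\{0,\dots,n_a\}$, let $V_A[v]$ be the minimum of $\bigoplus_{i\in A}g(P_i)$ over rows that sum to $v$ and obey the box constraints at $A$ and below. The entry is absent if no such rows exist.

Entries violating a constraint at $A$ are absent. The others equal $g(v)$ at a leaf, and
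$$V_A[v]=\min_{u+w=v}V_{A'}[u]\oplus V_{A''}[w]$$
at a node with children $A',A''$. The root entry at $(n_1,\dots,n_l)$ is the optimum, and backtracking gives a pattern. Each node examines at most $(n+1)^{2l}$ pairs.

For the maximum, use binary search over the at most $(n+1)^l$ values of $g$. For a fixed threshold the tables are Boolean. The recurrence is then a convolution, computed by a fast Fourier transform of size $O((2n+1)^l)$. ∎

### Proof of Theorem 3.4

If $\mathcal N$ is empty, all assignments have the same cost and the claim is immediate. Otherwise fix a pattern $P$, and put $\mu=\|P-Q\|_r^p$. For the nearest-center assignment $\psi$ and any $\phi$, we have $d(s_{\phi(x)},s_{\psi(x)})\le2d(x,s_{\phi(x)})$. Lemma 3.2(a) gives
$$\mu\le2^pc_S(P)^p.$$

Some $U\in\mathcal U$ satisfies $\mu\le U\le2\mu$. This is clear if $\mu=0$. Otherwise let $r_A$ be the largest weight occurring in a nonzero term of $\mu$, so that $r_A^p\le\mu\le2kn\,r_A^p$.

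If $U=0$, take $z=0$. Otherwise obtain $z_{A,a}$ by rounding $(P(A,a)-Q(A,a))/\delta_A$ toward zero. Then
$$\sum_{A,a}(r_A/D_A)^p|z_{A,a}|\le\frac{N\mu}{\eta U}\le\frac N\eta.$$
In both cases $z\in Z$, and $P$ lies in the box of $(U,z)$. The pattern $P'$ chosen from this box has $f(P')\le f(P)$ and
$$\|P-P'\|_D^p\le\sum_{A,a}2\delta_AD_A^p=2\eta U\le4\eta\mu\le\varepsilon^pc_S(P)^p.$$
By Lemma 3.2(b), $c_S(P')\le(1+\varepsilon)c_S(P)$.

To count the boxes, write $w_A=(r_A/D_A)^p\le1$. For $0<t\le1$ we have $\sum_{z\in\mathbb Z}e^{-t|z|}\le1+2/t\le3/t$. Hence
$$|Z|\le\sum_{z\in\mathbb Z^N}\exp\Big(N-\eta\sum_{A,a}w_A|z_{A,a}|\Big)\le\Big(\frac{3e}{\eta}\Big)^N\prod_Aw_A^{-l}\le\Big(\frac{3e}{\eta}\Big)^{2kl}2^{48pkl}.$$
Depth-first search enumerates $Z$, since every partial vector within the budget extends by zeros. There are $(2/\varepsilon)^{O(pkl)}\log n$ boxes. Each needs one application of Lemma 3.3 and one transportation computation. ∎

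### Proof of Lemma 3.5

Let $P^0$ be the vanilla pattern, and let $\Sigma_a=\{P^0(J,a):J\subseteq[k]\}$. Put
$$K=2^{48k},\qquad\eta=\Big(\frac{\varepsilon}{2(1+\alpha)K}\Big)^p.$$

Partition $\{0,\dots,n_a\}$ into classes as follows. Each element of $\Sigma_a$ forms its own class. Any other $t$ is classified by its nearest element $b\in\Sigma_a$ (the smaller one in a tie), the sign of $t-b$, and $\lfloor\log_{1+\eta}|t-b|\rfloor$. This gives $O(\log n)$ intervals. If $t$ and $t'$ share a class, then
$$|t-t'|\le\eta\,|t-b'|\qquad\text{for every }b'\in\Sigma_a.\tag{1}$$

For each of the constantly many rooted binary trees $T$ on $[k]$, form all $T$-boxes that prescribe a class for every non-root node and attribute. There are $O(\log^{2kl}n)$ boxes, and those of any one tree partition the patterns. Let $\mathcal P$ contain a minimizer of $f$ from each nonempty box.

There are $O(n^{l(k-1)})$ patterns, and table lookups locate the boxes of each in constant time. So one scan computes $\mathcal P$. For separable $f$, apply Lemma 3.3 to each box instead.

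Now fix $S$ and $P$, and let $\phi$ attain $c_S(P)$. Let $\pi(j)$ index a center of $S$ nearest to $s_j^0$, and put $\psi=\pi\circ\phi^0$. The pattern $Q$ of $\psi$ satisfies $Q(A,a)=P^0(\pi^{-1}(A),a)\in\Sigma_a$. By the choice of $\pi$,
$$d(s_{\phi(x)},s_{\psi(x)})\le2d(s_{\phi(x)},s^0_{\phi^0(x)})\le2d(x,s_{\phi(x)})+2d(x,s^0_{\phi^0(x)}).$$
Since $c_0\le\alpha c_S(P)$, Lemma 3.2(a) for the tree $T_S$ gives $\|P-Q\|_r\le2(1+\alpha)c_S(P)$.

Let $P'\in\mathcal P$ be the pattern chosen from the $T_S$-box containing $P$. Then $f(P')\le f(P)$. Every factor in Lemma 3.1(b) is at least 1, so $D_A\le Kr_A$. Together with (1), this gives
$$\|P-P'\|_D\le K\eta^{1/p}\|P-Q\|_r\le\varepsilon\,c_S(P).$$
Lemma 3.2(b) completes the proof. ∎

### Proof of Theorem 3.6

Compute $\mathcal P$. For each $P\in\mathcal P$, find $S\in\mathcal F^k$ minimizing $c_S(P)$ and output the corresponding clustering. By Lemma 3.5 this is a $(1+\varepsilon,1)$-approximation. The search takes time $\tilde O(nm^k)$, which proves the deterministic bounds. We remove the factor $n$ by sampling.

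*The sample.* Let $R_x$ be the least number of the form $2^jc_0/n^{1/p}$, with integer $j\ge0$, that is at least $d(x,s^0_{\phi^0(x)})$. Then $R_x\le2d(x,s^0_{\phi^0(x)})+c_0/n^{1/p}$, so $\|R\|_p\le3c_0$.

Divide the points into $O(\log n)$ *rings* according to attribute, vanilla cluster and $R_x$. From each ring $G$, draw $q=O(\log(nm))$ independent uniform points, each with weight $|G|/q$. Let $\tilde c_S(P)$ be the least cost of a fractional assignment of this weighted sample with pattern $P$. Minimum-cost flow computes it in polylogarithmic time.

*Accuracy.* Put $\gamma=\varepsilon/(27\alpha)$. Fix $S$ and a ring $G$ with common value $R$. The vectors $(d(x,s_i))_{i\in[k]}$, for $x\in G$, lie in a cube of side $2R$. Divide it into $\lceil2/\gamma\rceil^k$ cells of side at most $\gamma R$, using one cell if $R=0$.

Apply Hoeffding's inequality and a union bound over all tuples, rings and cells. For a suitable constant in $q$, the following holds with probability at least $1-1/n$. For every $S$ and $G$, the distributions of $G$ and of its sample over the cells are within total variation distance $\gamma^p$.

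On this event we can couple $G$ with its sample so that all but $\gamma^p|G|$ of the mass stays in its cell. Measure displacement by the $\ell_\infty$ distance between distance vectors. The total $p$-th power of displacement is at most
$$|G|(\gamma R)^p+\gamma^p|G|(2R)^p\le|G|(3\gamma R)^p.$$
The couplings preserve attributes, so they transfer fractional assignments in either direction without changing the pattern. By Minkowski's inequality, for all $S$ and $P$,
$$|\tilde c_S(P)-c_S(P)|\le3\gamma\|R\|_p\le9\gamma c_0\le\tfrac\varepsilon3\,c_S(P).$$

*The algorithm.* For each $P\in\mathcal P$, choose $S$ minimizing $\tilde c_S(P)$, and output a cheapest assignment of $\mathcal X$ to $S$ with pattern $P$. This takes time $\tilde O(m^k+n)$. It loses a further factor of at most $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$ in cost, and nothing in fairness. Rescaling $\varepsilon$ proves the theorem. ∎

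### Proof of Corollary 3.8

Separable objectives are invariant under relabeling clusters, so the order of the centers is irrelevant.

(a) Write $V(Y)=\sum_xd(x,Y)^p$, and let $V^*$ be the minimum of $V$ over sets of at most $k$ candidates. Starting from $Y=S^0$, repeatedly add the candidate that decreases $V$ most.

The individual gains of the optimal centers sum to at least $V(Y)-V^*$. Each step therefore removes at least a $1/k$ fraction of any positive excess. After $t=\lceil k\ln(\alpha^p/\varepsilon)\rceil$ steps, each taking time $O(nm)$, we have $V(Y)\le(1+\varepsilon)V^*$.

Take any clustering of cost $c$. Keep its clusters, and replace each center $s$ by a nearest $s'\in Y$. Then
$$d(x,s')\le d(x,s)+d(s,Y)\le2d(x,s)+d(x,Y),$$
so the new cost is at most $(3+\varepsilon)c$. It suffices to run Algorithm 1 on each of the at most $2^{2k+t}$ multisets of $k$ elements of $Y$, and to rescale $\varepsilon$.

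(b) We use [4, Theorem 1]. In time $2^{(k/\varepsilon)^{O(1)}}n\nu$, it lists $2^{(k/\varepsilon)^{O(1)}}$ sets of $k$ centers. For any fixed partition into $k$ clusters, with probability at least $1/2$, some listed set serves that partition within a factor $1+\varepsilon$ of its optimal cost. To allow empty clusters, run it for every $k'\le k$ and pad with arbitrary centers.

Fix a cheapest clustering for each of the at most $(n+1)^{kl}$ patterns. After $O(kl\log n)$ repetitions, all of them are served with probability at least $1-1/n$. Run Algorithm 1 on every listed set, and rescale $\varepsilon$. ∎

### Proof of Theorem 3.9

Call the groups red and blue. For either color, the violation of a nonempty cluster equals its majority fraction minus $1/2$. Let $f$ be the sum of these violations. This is Group Egalitarian-Sum, and Group Utilitarian-Sum equals $2f$.

We reduce from binary constraint satisfaction on a 3-regular graph $(V,E)$, with domain $\{0,\dots,M-1\}$, $M\ge2$, and a relation $R_e$ on each edge. This problem is W[1]-hard with parameter $|V|$: write Clique as a binary constraint problem and replace each variable by a cycle of equal copies [14, Section 1].

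**Step 1: sums with lists.** Let $I$ be the set of incidences $(u,e)$ with $u\in e$, and let $J=V\cup E\cup I$. By König's edge-coloring theorem there is a map $\tau:I\to\{0,1,2\}$ that takes distinct values on incidences sharing a vertex or an edge.

Introduce integers $t_{(u,e)}$, and put $t_u=\sum_{e\ni u}t_{(u,e)}$ and $t_e=\sum_{u\in e}t_{(u,e)}$. With $w,w'$ ranging over the domain, define
$$L_{(u,e)}=\{wM^{\tau(u,e)}\},\qquad L_u=\{w(1+M+M^2)\},$$
$$L_e=\{wM^{\tau(u,e)}+w'M^{\tau(v,e)}:(w,w')\in R_e\}\qquad(e=uv).$$
By uniqueness of base-$M$ digits, the instance is satisfiable if and only if we can arrange $t_j\in L_j$ for all $j\in J$. All lists lie in $[0,M^3)$. Set
$$B=9M^3,\qquad N=2000|J|B^3,\qquad\lambda=64N^2,\qquad\Lambda=10\lambda.$$

**Step 2: prices and links.** The centers are the unit vectors $\mathbf e_1,\dots,\mathbf e_k$ of $\mathbb R^k$. A point placed at $x=-\pi/2$ has $\|x-\mathbf e_i\|^2=\|x\|^2+1+\pi_i$. We may therefore give each point an arbitrary rational *price* $\pi_i$ for each cluster. Then $c^2$ is the total price plus the constant $C=\sum_x(\|x\|^2+1)$.

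Each point will have one or two permitted clusters, and a large price $W$ for all others. An assignment is *legal* if it uses only permitted clusters. A *fixed* point has one permitted cluster, at price 0.

A *link of width $b$* from cluster $i$ to cluster $i'$ consists of $2b$ points of one color, permitted in both. Its *flow* is $\xi\in[-b,b]$ when $b+\xi$ of them go to $i$ and $b-\xi$ go to $i'$.

Given a convex function $G$ on $\{-b,\dots,b\}$, give the $q$-th point of the link the price $G(-b+q)-G(-b+q-1)$ at $i$, and 0 at $i'$. These prices are nondecreasing in $q$. So the least price of flow $\xi$ is $G(\xi)-G(-b)$.

**Step 3: clusters.** There is a *gate* for each $j\in J$, a red *reservoir*, a blue reservoir, and a *converter*. Hence $k=|J|+3=O(|V|)$. Gates in $V\cup I$ will have a red majority, and gates in $E$ a blue majority. Add the following links of width $B$.

- Each gate $j$ has a link of its majority color, with flow $x_j$. It leads to the red reservoir if $j\in V$, to the blue reservoir if $j\in E$, and to gate $e$ if $j=(u,e)$.
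- Each gate $(u,e)$ has a blue link to gate $u$, with flow $y_{(u,e)}$.

Define $y_u=-\sum_{e\ni u}y_{(u,e)}$ and $y_e=-\sum_{u\in e}x_{(u,e)}$. Add fixed points so that, in a legal assignment, gate $j$ has $3N+x_j$ majority points and $N+y_j$ minority points. Note that $|x_j|\le B$ and $|y_j|\le3B$.

The converter has $\Lambda$ fixed points of each color, and a red link of width $\Lambda$ to the red reservoir, with flow $\xi$. Its violation is
$$h_0(\xi)=\frac12-\frac{\Lambda}{3\Lambda+\xi}.$$
This function is concave and increases from 0 to $1/4$ in steps of at most $1/(4\Lambda)$.

Give each reservoir at least one fixed point of its color, and enough to equalize the two groups. In a legal assignment each reservoir has violation $1/2$.

**Step 4: an identity.** Dropping subscripts on $x_j,y_j$, the violation of gate $j$ is
$$h_j=\frac14+\frac{x-3y}{4(4N+x+y)}.$$
Expand using $\frac1{1+s}=1-s+\frac{s^2}{1+s}$ with $s=(x+y)/(4N)$. Since $-(x-3y)(x+y)=\frac13(x+3y)^2-\frac43x^2$, we get
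$$\lambda\Big(h_j-\frac14\Big)=4N(x-3y)+\frac13(x+3y)^2-\frac43x^2+\frac{(x-3y)(x+y)^2}{4N+x+y}.\tag{2}$$
We have $|x-3y|\le10B$, $|x+y|\le4B$ and $4N+x+y\ge3N$. Therefore the sum $\rho$ of the last terms of (2) over all gates satisfies $|\rho|\le160|J|B^3/(3N)<1/30$. Also $|\sum_{j\in J}(h_j-1/4)|<1/8$.

Let $\kappa_j$ be $-3$, $3$ and $-9$ for $j$ in $I$, $V$ and $E$, respectively. Define
$$\Pi=\frac\lambda8-\lambda h_0(\xi)+\sum_{j\in J}\Big(\frac43x_j^2+\mathbf 1[x_j\notin\kappa_jL_j]-4N(x_j-3y_j)\Big).$$
Each $y_j$ is linear in the link flows. The function $\frac43x^2+\mathbf 1[x\notin\kappa_jL_j]$ has second differences at least $8/3-2>0$. Hence $\Pi$ is a sum of convex functions of individual link flows.

Price the links by these functions as in Step 2. The least total price of a legal assignment with given flows is then $\Pi-\Pi^-$, where $\Pi^-$ is the value of $\Pi$ when every flow is at its lower limit.

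A legal assignment has $f=1+h_0+\sum_{j\in J}h_j$. Put $f^*=1+|J|/4+1/8$. Summing (2) gives
$$\lambda(f-f^*)+\Pi=\Phi+\rho,\qquad\Phi=\sum_{j\in J}\Big(\frac13(x_j+3y_j)^2+\mathbf 1[x_j\notin\kappa_jL_j]\Big).\tag{3}$$

Set $t_{(u,e)}=y_{(u,e)}$. The equations $x_j=-3y_j$ hold for all $j$ if and only if $x_j=\kappa_jt_j$ for all $j$. The widths accommodate these values whenever all $t_j\in L_j$. So $\Phi=0$ is attainable exactly when the instance is satisfiable. Otherwise $\Phi\ge1/3$ for all flows.

**Step 5: the gap.** Suppose the instance is satisfiable, and choose gate flows with $\Phi=0$. Then $f<f^*$ at $\xi=-\Lambda$, and $f>f^*$ at $\xi=\Lambda$. The largest $\xi$ with $f\le f^*$ has $\lambda(f^*-f)\le1/40$. By (3), $\Pi\le1/30+1/40<1/10$.

If the instance is unsatisfiable, (3) shows that every legal assignment with $f\le f^*$ has $\Pi\ge1/3-1/30=3/10$.

Let $W$ be the least integer that is at least $1+|\Pi^-|$ plus the sum of the absolute values of all permitted prices. Every illegal assignment then has total price at least $1-\Pi^-$.

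Set $U=C-\Pi^-+1/10$. In the satisfiable case, some assignment has $f\le f^*$ and $c^2\le U$. In the unsatisfiable case, every assignment with $f\le f^*$ has $c^2\ge U+1/5$. The construction takes polynomial time, which proves W[1]-hardness.

All prices are polynomially bounded in $M$ and $|V|$, and $C\ge1+W^2/4\ge W$. So $1\le U\le(M|V|)^{O(1)}$. For $\varepsilon=1/(20U)$ we have $(1+\varepsilon)^2U<U+1/5$. A $(1+\varepsilon,1)$-approximation of the front therefore distinguishes the two cases. ∎

### Proof of Theorem 3.10

Fix $S$ and a radius $R$. Let $H(A,a)$ count the points of attribute $a$ whose set $\{i:d(x,s_i)\le R\}$ is contained in $A$. By Hall's theorem, a pattern $P$ is realizable with cost at most $R$ if and only if
$$P(A,a)\ge H(A,a)\qquad\text{for all }A\subseteq[k],\ a\in[l],$$
including $A=\emptyset$.

Store each pattern as the point $(P(A,a))_{A,a}$, of constant dimension $2^kl$, with value $f(P)$. A range tree [2], built in time $\tilde O(n^{l(k-1)})$, returns a point of minimum value in any orthant in polylogarithmic time.

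For each $S\in\mathcal F^k$, sweep $R$ through the $nk$ point-to-center distances. Each distance changes the set of one point, so $H$ is updated in constant time. At each radius, query the tree and record $(R,f(P))$ together with $S$ and $P$.

Every achievable pair $(c,f)$ is weakly dominated by a recorded pair, and every recorded pair is weakly dominated by an achievable one. The undominated recorded pairs, found by sorting, therefore form the Pareto front. ∎

## B Analyzing Fairness Objectives

We go through the seven objectives of [13]. Our algorithms use separability only to minimize $f$ over a $T$-box and, in Corollary 3.8, to relabel clusters. All seven objectives are invariant under relabeling.

**Five separable objectives.**

| Objective | $g(v)$ | Combined by |
|---|---|---|
| Balance (negated) | $-\min(v_1,v_2)/\max(v_1,v_2)$, with any convention at $v=0$ | maximum |
| Sum of Imbalances | $\lvert v_1-v_2\rvert$ | sum |
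| Max Imbalance | $\lvert v_1-v_2\rvert$ | maximum |
| Group Egalitarian | $\max_a\Delta_a(v)$ | maximum |
| Group Utilitarian-Sum | $\sum_a\Delta_a(v)$ | sum |

**Group Utilitarian** is $\sum_a\max_i\Delta_a(P_i)$. For a vector $\theta$ of thresholds, let $g_\theta(v)=\sum_a\theta_a$ if $\Delta_a(v)\le\theta_a$ for all $a$, and $g_\theta(v)=+\infty$ otherwise. The objective equals $\min_\theta\max_ig_\theta(P_i)$, where $\theta_a$ ranges over the at most $(n+1)^2$ values of $\Delta_a$. Apply Lemma 3.3 for each $\theta$. All our results for separable objectives then hold with $n^{3l}\log^2n$ in place of $n^{2l}$.

**Group Egalitarian-Sum** is $\max_a\sum_i\Delta_a(P_i)$. For two groups, write the target intervals as intervals for the proportion of group 1. If one contains the other, then one of $\Delta_1,\Delta_2$ is everywhere at least the other, and the objective is separable. This includes the setting of Theorem 3.9. It also includes the experiments of [13], where both intervals are centered at the population proportion.

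For general targets, the bound of Theorem 3.6 for pattern-based objectives still applies with no loss in fairness. For the faster bounds we prove only a weaker guarantee, with a factor $1+\varepsilon$ in fairness as well.

To obtain it, guess the largest single violation $\theta$ of an optimal pattern in the box, among at most $l(n+1)^2$ values. Forbid rows with a larger violation. If $\theta=0$, Lemma 3.3 applies directly. Otherwise round each violation up to a multiple of $\varepsilon\theta/k$, and add the $l$ rounded sums to the state of the Boolean dynamic program. Each sum takes $O(k^2/\varepsilon)$ values.

Rounding adds at most $\varepsilon\theta$ to the objective, and $\theta$ is at most the optimum. So the best pattern over all guesses is within a factor $1+\varepsilon$ of the minimum over the box. The time per box is $(k/\varepsilon)^{O(l)}n^{2l+2}$.
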